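# The Depth of the Borůvka Clustering: About log₈ N Steps for Uniform Points on High-Dimensional Spheres

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Borůvka's algorithm underlies many fast codes for the Euclidean minimum spanning tree, and its steps define a hierarchical clustering. Analyses bound the number of steps by $\log_2 N$, because each step at least halves the number of components. We ask how many steps are taken on random data, and we answer the question in high dimension. For $N$ independent uniform points on the unit sphere of $\mathbb R^d$ with $d/\log N\to\infty$, the number of steps is $(1+o(1))\log_8N$ with probability tending to one. In the same setting, the expected number of components after $j$ steps is asymptotic to a constant times $N8^{-j}$, provided $j\to\infty$ and $j\le(1-\epsilon)\log_8N$ for a fixed $\epsilon>0$. Both statements also hold for the complete graph with i.i.d. continuous weights, where they give a Horton law with ratio 8 for the multiplicative coalescent.

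## 1. INTRODUCTION

We study the number of steps that Borůvka's algorithm takes to build the minimum spanning tree (MST) of $N$ points. Initially every point is a component. In one step, every component selects its shortest outgoing edge, and all selected edges are added.

March, Ram and Gray [15] use these steps in two ways. Their DualTreeBoruvka algorithm makes one tree traversal per step. They also treat the sequence of partitions as a property of the data, the *Borůvka clustering*, and define their cluster and linkage expansion constants over its levels. Their main application is a different hierarchy, the single-linkage dendrogram.

This raises a question. How many levels does the Borůvka clustering have, and how do they relate to the dendrogram? The bound $\log_2N$ is attained by suitably spaced points on a line, but it says little about typical data. The difficulty is that after a few steps the components are large random objects, conditioned on all earlier comparisons.

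**Our Contribution.** Write $H$ for the number of steps, and let

$$\Delta=\ln\ln N+\frac{(\ln N)^{3/2}}{\sqrt d}.$$

We show:

- **An exact relation between the two hierarchies.** For every input with distinct distances, $H$ is the Horton–Strahler order of the single-linkage dendrogram.

- **The depth of random data.** For $N$ independent uniform points on the unit sphere of $\mathbb R^d$, with $d\ge C_0\ln N$ for an absolute constant $C_0$,
$$H=\log_8N+O(\Delta)$$
with probability $1-O(1/\ln N)$. When $d/\ln N\to\infty$, this is asymptotically one third of the worst case.

- **The size of each level.** In the same model, the expected number of components after $j$ steps is $(1+O(1/\ln N))\rho_jN$, up to an additive error $e^{O(\Delta)}$. The constants $\rho_j$ depend only on $j$. We have $\rho_1=1/4$, and $8^j\rho_j$ converges to a positive finite limit.

These results count steps and components. They do not bound the cost of a step, and the probabilistic ones do not cover fixed $d$.

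**Paper Outline.** Section 2 reviews earlier work. Section 3 relates the two hierarchies. Section 4 solves a branching model, and Section 5 transfers the solution to points on the sphere. Section 6 treats independent weights, and Section 7 concludes.

## 2. RELATED WORK

**Borůvka Steps.** The Borůvka clustering is also known as the Borůvka tree [12] and as affinity clustering [3]. Its first step builds the nearest-neighbor graph, whose number of components on random points is classical [7]. Har-Peled and Harb [10] study Borůvka's algorithm on random points in fixed dimension. The recent analysis of Quadros and Cançado [17] under a density model still uses the halving bound. We know of no earlier determination of the leading constant of $H$ in either of our models. Elkin and Kurlin [6] report a gap in the runtime proof of [15]; we use only the definitions of that paper.

**Horton–Strahler Orders.** A uniform binary tree with $n$ leaves has expected order about $\log_4n$ [9, 11]. The link between such recurrences and Newton's iteration is surveyed in [8]. Section 4 uses that idea, with an error term that must be controlled.

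The closest work is that of Kovchegov and Zaliapin [13]. They prove that the densities of branches of order $j$ in Kingman's coalescent decay as $R^{-j+o(j)}$, with $2\le R\le4$ and numerically $R\approx3.04$. They also identify this tree with the level-set tree of white noise, and they write down equations for general coalescence kernels. Through Theorem 3.1, their result describes Borůvka's algorithm on uniform points of a segment. So the ratio does depend on the dimension.

For a path, Theorem 3.1 amounts to the known correspondence between pruning a level-set tree and passing to local extrema [19]. Orders of planar percolation clusters were studied by simulation in [20].

**High-Dimensional Random Points.** Penrose [16] used branching approximations to find the limiting degree distribution of the MST as $N\to\infty$ and then $d\to\infty$. Our branching model is the Poisson weighted infinite tree [2], cut at a threshold. Local convergence does not suffice here, since $H$ is decided by clusters of nearly $N^{2/3}$ points, the critical scale of the random graph [1].

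When $d\gg N^3$, the Gram matrix of Gaussian points is close in total variation to a matrix with independent entries [5]. For a single threshold graph of constant average degree, polylogarithmic dimension suffices for closeness to the Erdős–Rényi graph [14]. We need all thresholds at once. Our range also includes $\log N\ll d\ll\log^3N$, where such a threshold graph can be distinguished from the Erdős–Rényi graph [5].

## 3. PROPERTIES OF THE CLUSTERING

In this section the input is any connected graph on $N$ vertices with distinct edge weights. Let $G_t$ be the subgraph of edges of weight less than $t$, and let $K_t(u)$ be the component of $u$ in $G_t$.

**Definition 1.** A *group* is a component of some $G_t$. An MST edge $uv$ of weight $t$ merges the groups $K_t(u)$ and $K_t(v)$, which are the *children* of their union. The resulting binary tree of groups is the *dendrogram*.

**Definition 2.** A single vertex has *order* 0. A group whose children have orders $a$ and $b$ has order $\max(a,b)$ if $a\ne b$, and order $a+1$ if $a=b$. In the second case it is a *birth* of order $a+1$. Let $N_j$ be the number of births of order $j$. The order of a weighted connected graph is that of the root of its dendrogram.

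Order never decreases toward the root, and a group of order $j$ has at least $2^j$ vertices. Two births of the same order cannot be nested, so they are disjoint.

**Theorem 3.1.** *An MST edge that merges groups of orders $a$ and $b$ is added in Borůvka step $\min(a,b)+1$. The number of steps $H$ is the order of the graph. For $1\le j\le H$, exactly $N_j$ components remain after $j$ steps.*

*Proof.* Both hierarchies depend only on the MST, so assume that the graph is a tree. An edge $uv$ of weight $t$ is the lightest edge at $u$ exactly when $K_t(u)=\{u\}$. Hence the first step adds exactly the edges with $\min(a,b)=0$.

Following nearest neighbors from any vertex leads, along edges of decreasing weight, to a pair of mutual nearest neighbors. Each component formed in the first step contains exactly one such pair. These pairs are the births of order 1.

Now contract these components. Fix $t$. Within one component, every vertex that is not isolated in $G_t$ is joined in $G_t$ to the mutual pair. So each component meets at most one nonsingleton component of $G_t$. It follows that the nonsingleton components of $G_t$ map onto distinct groups of the contracted tree at threshold $t$.

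We claim that this map lowers every order by exactly one. Use induction along the merges.

- Two singletons form a group of order 1, whose image is one vertex.
- Adding a singleton to a larger group changes neither its order nor its image.
- An edge between two nonsingleton groups survives and merges their images. The rule of Definition 2 commutes with subtracting one from both orders.

This proves the claim. It also shows that births of order $j\ge2$ correspond to births of order $j-1$ in the contracted tree. All three statements follow by induction on the number of steps. ∎

Since each step at least halves the number of components, for every $j\ge1$ we have

$$H\le j+\log_2\max(1,N_j).\tag{1}$$

**Intuition for the Ratio.** The following heuristic is not used in the proofs. In high dimension, a group needs about $4^j$ points to reach order $j$. About $Nn^{-3/2}$ disjoint groups ever reach size $n$. This suggests $N_j\approx N(4^j)^{-3/2}=N8^{-j}$.

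## 4. THE BRANCHING LIMIT

Let $\tau_t$ be the weighted Galton–Watson tree in which each vertex has one child for each point of an independent unit-rate Poisson process on $(0,t)$. The point is the weight of the edge. We use the classical formula

$$\beta_n(t):=\Pr(|\tau_t|=n)=\frac{e^{-nt}(nt)^{n-1}}{n!}.$$

Given its size $n$, the tree has the shape of a uniform labeled tree, and its edges are ranked uniformly at random. Define

$$m_j(t)=\Pr(\tau_t\text{ is finite and has order }j),\qquad \rho_j=\frac12\int_0^\infty m_{j-1}(t)^2\,dt .$$

For example, $m_0(t)=e^{-t}$ gives $\rho_1=1/4$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

**Theorem 4.1.** *The limit $\kappa=\lim_j 2^j\Pr(\operatorname{ord}\tau_1>j)$ exists and is positive and finite. As $j\to\infty$,*

$$\rho_j\sim\frac{4\pi^2\kappa^3}{3}\,8^{-j},\qquad \sup_t m_j(t)=O(2^{-j}),$$

$$2^j\Pr(\operatorname{ord}\tau_{1-2^{-j}}>j)\to\coth(1/\kappa)-1>0 .$$

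*Proof.* We derive a perturbed Newton iteration, bound the perturbation, and pass to the limit.

*Recurrence.* Let $p_{n,j}$ be the probability that a uniform labeled tree on $n$ vertices, with uniformly ranked edges, has order at most $j$. For $y\in[0,1)$, put $z=(1-y)e^{y-1}$ and

$$R_j=\sum_{n\ge1} p_{n,j}\frac{n^{n-1}z^n}{n!},\qquad U_j=\sum_{n\ge1} p_{n,j}\frac{n^{n-2}z^n}{n!},\qquad R_{-1}=0 .$$

Without the factors $p_{n,j}$, these are the Cayley series $R_\infty=1-y$ and $U_\infty=(1-y^2)/2$.

The series $R_j-U_j$ counts each tree $n-1$ times, once for each choice of its heaviest edge. Deleting that edge leaves an unordered pair of rooted trees with independent uniform rankings. The whole tree has order at most $j$ exactly when both parts do and they do not both have order $j$. Therefore

$$R_j-U_j=\tfrac12R_j^2-\tfrac12(R_j-R_{j-1})^2 .$$

Put $a_j=R_\infty-R_j$, $b_j=U_\infty-U_j$ and $u_j=1-R_j=y+a_j$. The recurrence takes the two equivalent forms

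$$u_j=\frac12\Big(u_{j-1}+\frac{y^2}{u_{j-1}}\Big)+\frac{b_j}{u_{j-1}},\qquad a_j=\frac{a_{j-1}^2+2b_j}{2(a_{j-1}+y)} .\tag{2}$$

The functions $a_j$ and $b_j$ decrease in $y$, and $u_j$ increases. A tree of order greater than $j$ has at least $2^{j+1}$ vertices, so

$$2b_j\le2^{-j}a_j.\tag{3}$$

*A First Bound.* Let $\alpha_j=a_j(0)=\Pr(\operatorname{ord}\tau_1>j)$ and $A_j=2^{j+1}\alpha_j$, so that $A_{-1}=1$. At $y=0$, (2) and (3) give

$$A_j\ge A_{j-1},\qquad A_j\big(A_{j-1}-\tfrac12\big)\le A_{j-1}^2 .$$

Since $A_{j-1}\ge1$, the second inequality implies $A_j\le A_{j-1}+1$. Hence

$$2^{-j-1}\le\alpha_j\le(j+2)2^{-j-1}.\tag{4}$$

*Decay in $y$.* Suppose that $B\ge1$ and $\alpha_i\le B2^{-i}$ for $0\le i\le j$. With $\delta=B2^{-j}$, we claim that

$$a_j(y)\le C\delta e^{-y/(8\delta)},\qquad b_j(0)\le C\delta^3 .\tag{5}$$

For $y<2\delta$, the first bound follows from $a_j\le\alpha_j$. Otherwise choose $1\le i\le j$ with $2B2^{-i}\le y<4B2^{-i}$. Then $a_i\le y/2$. For $n>i$, (3) gives $2b_n\le ya_n$, and then (2) gives $a_n\le a_{n-1}^2/y$. Thus

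$$a_j\le y\,2^{-2^{j-i}}\le y\,2^{-y/(4\delta)},$$

which implies the first bound.

For the second, use $z\,db_j/dz=a_j$ and $b_j\le a_j$:

$$b_j(0)\le a_j(\tfrac12)+\int_0^{1/2}\frac{y\,a_j(y)}{1-y}\,dy\le C\delta^3 .$$

*The Perturbation.* By (4) we may take $B=j+2$ in (5). Also $u_{j-1}(y)\ge\alpha_{j-1}\ge2^{-j}$. So, uniformly in $y$,

$$0\le b_j/u_{j-1}\le C(j+2)^3\,4^{-j}.\tag{6}$$

At $y=0$, (2) and (6) show that $2^j\alpha_j$ has nonnegative, summable increments. It therefore increases to a finite limit $\kappa>0$. Now (5) holds for all $j$ with $B=\max(1,\kappa)$, and

$$a_j(y)\le C2^{-j}e^{-c2^jy}.\tag{7}$$

*Scaling Limit.* The map $g(u)=(u+y^2/u)/2$ sends $[y,\infty)$ to itself and is $\frac12$-Lipschitz there. It satisfies $g(y\coth\theta)=y\coth2\theta$. By (2) and (6), for $j>i$ and $y>0$,

$$2^j\Big|u_j-y\coth\big(2^{j-i}\operatorname{artanh}(y/u_i)\big)\Big|\le C\sum_{n>i}(n+2)^32^{-n}.$$

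Let $j\to\infty$ with $2^jy\to s>0$, so that $u_i(y)\to\alpha_i$. Then let $i\to\infty$. We obtain

$$2^ju_j(y)\to s\coth(s/\kappa).\tag{8}$$

Since $\Pr(\operatorname{ord}\tau_{1-y}>j)=a_j(y)/(1-y)$, the case $s=1$ proves the last assertion of the theorem. Applying (8) also to $j-1$ gives

$$2^j(u_{j-1}-u_j)\to s\coth\frac{s}{2\kappa}-s\coth\frac s\kappa=\frac{s}{\sinh(s/\kappa)} .$$

*Integration.* Define $y(t)\in[0,1)$ by $(1-y)e^{y-1}=te^{-t}$. At $y=y(t)$,

$$t\,m_j(t)=u_{j-1}-u_j\le a_{j-1}.$$

The ratio $y(t)/|t-1|$ tends to 1 as $t\to1$ and is bounded below by a positive constant on $[\frac12,2]$. Substitute $t=1+s2^{-j}$. Dominated convergence, justified by (7), gives

$$8^j\int_{1/2}^2m_j(t)^2\,dt\to\int_{-\infty}^\infty\frac{s^2\,ds}{\sinh^2(s/\kappa)}=\frac{\pi^2\kappa^3}{3}.$$

For $n\ge2$, differentiation shows that $\beta_n(t)\le\beta_n(\frac12)$ when $t\le\frac12$, and $\beta_n(t)\le\beta_n(2)e^{2-t}$ when $t\ge2$. The same bounds therefore hold for $m_j$ with $j\ge1$. By (7), $m_j(\frac12)$ and $m_j(2)$ are $O(e^{-c2^j})$. So the rest of the integral is negligible, and $\sup_tm_j(t)=O(2^{-j})$. We conclude that $\rho_{j+1}\sim(\pi^2\kappa^3/6)\,8^{-j}$. ∎

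We will also use the bound

$$\Pr(|\tau_t|<\infty)=\frac{1-y(t)}{t}\le e^{1-t}.\tag{9}$$

## 5. DEPTH ANALYSIS

We now state the main result.

**Theorem 5.1.** *There are absolute constants $C_0$ and $C$ such that the following holds for all sufficiently large $N$ and all $d\ge C_0\ln N$. Let $X_1,\dots,X_N$ be independent and uniform on the unit sphere of $\mathbb R^d$, with Euclidean distances as weights. Then, uniformly in $j\ge1$,*

$$\mathbb E N_j=\big(1+O(1/\ln N)\big)\rho_jN+O(e^{C\Delta}),$$

*and with probability $1-O(1/\ln N)$,*

$$|H-\log_8N|\le C\Delta .$$

*Proof.* Set

$$\ell=\ln N,\quad T=5\ell,\quad\sigma=5\sqrt{\ell/d},\quad L=C_1\ell^{3/2}e^{3d\sigma^3},\quad k=\Big\lfloor\frac{N^{2/3}}{L\ell^3}\Big\rfloor ,$$

where $C_1\ge5$ is fixed in Lemma 5.2. Then $L\ge T$ and $\ln L=O(\Delta)$. Choose $C_0$ so that $\sigma\le1/4$ and $L\le N^{1/100}$ for large $N$.

Theorem 5.4 below gives the formula for $\mathbb EN_j$ with additive error $O(L^5)$. It also gives, with the required probability, a group of order at least $\log_8N-O(\ln L)$. By Theorem 3.1, this is the lower bound on $H$.

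For the upper bound, take $j=\lceil\log_8N\rceil$. By Theorems 4.1 and 5.4, $\mathbb EN_j=O(L^5)$. So $N_j\le L^6$ with probability $1-O(1/L)$, and (1) gives $H\le j+6\log_2L$. ∎

Before proving Theorem 5.4, we rescale the weights and establish two lemmas. Let $\Phi(h)=\Pr(\langle X_1,X_2\rangle\ge h)$, and define

$$w(u,v)=N\big(\Phi(\langle u,v\rangle)-\Phi(\sigma)\big).$$

This is a strictly increasing function of distance, so using it as the weight changes neither hierarchy. For fixed $u$ and uniform $v$, it is uniform on an interval of length $N$ that contains $[0,T]$. A set $\{z:w(u,z)=s\}$ is called a *shell* around $u$.

Call a pair *close* if its weight is at most 0, and let $\mathcal G$ be the event that no pair of data points is close. A coordinate of a uniform unit vector in $\mathbb R^n$ is at least $h\ge0$ with probability at most $e^{-nh^2/2}$ [18]. Hence $\Pr(\mathcal G^c)\le N^{-10}$. The same bound holds conditionally on $w(X_1,X_2)=t>0$, because this does not affect the law of any other single weight.

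**Lemma 5.2. (Overlap Bound)** *Suppose that $u,v$ are not close and $0\le s\le T$. If $z$ is uniform on the shell $w(u,z)=s$, then $\Pr(w(v,z)\le T)\le L/N$.*

*Proof.* Let $h_T\in(0,\sigma)$ be the inner product that corresponds to weight $T$. Write $z=hu+\sqrt{1-h^2}\,\xi$, where $h_T\le h\le\sigma$ and $\xi$ is a uniform unit vector orthogonal to $u$. Since $\langle u,v\rangle<\sigma$, we have $\langle z,v\rangle\le\sigma^2+\max(\xi_1,0)$ for a suitable coordinate $\xi_1$. The probability in question is therefore at most

$$\exp\big(-(d-1)(h_T-\sigma^2)_+^2/2\big)\le C\exp\big(-dh_T^2/2+d\sigma^3\big).$$

The density of $\langle X_1,X_2\rangle$ at $h$ is at least $c\sqrt d\,(1-h^2)^{d/2}$. Integrate it over $[h_T,\,h_T+(d\ell)^{-1/2}]\subset[0,2\sigma]$, using $\ln(1-h^2)\ge-h^2-h^4$. This gives

$$\frac{2T}{N}\ge\Phi(h_T)\ge c\,\ell^{-1/2}\exp\big(-dh_T^2/2-2d\sigma^3\big).$$

The two displays prove the lemma for a sufficiently large $C_1$. ∎

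**Exploration.** Fix $t\in(0,T]$. To *sweep* a discovered point $u$, let $s$ increase from 0 to $t$. Each undiscovered point met by the shell $w(u,\cdot)=s$ becomes a child of $u$, joined by an edge of weight $s$. A tree is explored by sweeping its points in breadth-first order. We use two modes.

- In the *free mode*, we explore $r$ trees in turn. Each is rooted at the undiscovered point of lowest index.
- In the *pinned mode*, we condition on $w(X_1,X_2)=t$ and declare both points discovered. We then explore $r=2$ trees, rooted at $X_1$ and $X_2$.

We abort if more than $2k$ points are discovered, or if two discovered points are close. Otherwise the output is a weighted forest $F$. Call $F$ *exact* if each of its trees is, as a graph, a component of $G_t$.

On $\mathcal G$, if the roots lie in distinct components of total size at most $2k$, there is no abort and $F$ consists of spanning trees of these components.

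**Lemma 5.3. (Comparison Bound)** *Let $\mathcal A$ be a measurable set of weighted forests with $r$ trees and at most $2k$ vertices. Let $p$ be the probability that $r$ independent copies of $\tau_t$ form a forest in $\mathcal A$. In either mode,*

$$\Pr(F\in\mathcal A)\le(1+O(1/\ell))\,p+O(N^{-10}),$$

$$\Pr(F\in\mathcal A,\ F\text{ exact})\ge(1-O(1/\ell))\,p-O(N^{-10}).$$

*The same holds with $N-1$ data points and the same function $w$.*

*Proof.* We compare the discoveries of children with a Poisson process.

*Intensity.* Concatenate the sweeps into one time interval, of length at most $2kT$. Given the past, the $n'$ undiscovered points are independent and uniform on the unswept region. Let $\mu$ be the measure of the swept region, and let $f$ be the fraction of the current shell that lies in it. Children arrive with intensity

$$\lambda=\frac{n'}{N}\cdot\frac{1-f}{1-\mu},$$

and a new child is uniform on the unswept part of the shell. Before an abort, $N-n'\le2k+1$ and $\mu\le2kT/N$. Lemma 5.2 gives $f\le2kL/N$. Thus $|\lambda-1|\le\varepsilon$ for some deterministic $\varepsilon=O(kL/N)$.

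*Change of Measure.* Let $P$ be the law of the exploration. Let $Q$ be its law when $\lambda$ is replaced by 1, with the positions of children and roots drawn by the same conditional rules. We can realize $Q$ by first drawing a unit-rate Poisson process, and then drawing the positions in order. The forest read from the Poisson process lies in $\mathcal A$ with probability $p$. It equals $F$ unless there is an abort.

For marked point processes with the same conditional mark laws, and predictable intensities $\lambda$ and 1 bounded away from 0 and $\infty$, the likelihood ratio up to a bounded stopping time is [4, Ch. VIII]

$$\Lambda=\frac{dP}{dQ}=\Big(\prod_{\text{arrivals}}\lambda\Big)\exp\Big(-\int(\lambda-1)\Big).$$

Replacing $\lambda$ by $\lambda^q$ gives another variable of $Q$-mean one. For $1\le|q|\le1/\varepsilon$, we have $\lambda^q-1-q(\lambda-1)=O(q^2\varepsilon^2)$, and hence

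$$\mathbb E_Q\Lambda^q\le\exp\big(O(q^2\varepsilon^2kT)\big)\le\exp\big(O(q^2\ell^{-9})\big).$$

Take $q=1+10\ell^2$ and $q=-10\ell^2$. Markov's inequality shows that $P(\Lambda>e^{1/\ell})$ and $Q(\Lambda<e^{-1/\ell})$ are $O(N^{-10})$. So every event $E$ of the exploration satisfies

$$P(E)\le e^{1/\ell}Q(E)+O(N^{-10}),\qquad Q(E)\le e^{1/\ell}P(E)+O(N^{-10}).\tag{10}$$

Since $Q(F\in\mathcal A)\le p$, the upper bound follows. Also, by (10), an abort caused by a close pair has $Q$-probability $O(N^{-10})$.

*Waiting Points.* A discovered point is *waiting* until its sweep begins. We claim that the Poisson forest has probability $O(N^{-10})$ of having at most $2k$ vertices and, at some moment, more than $\ell\sqrt k$ waiting vertices.

For $t\ge1$, an unweighted forest with $n$ vertices has $t^{n-r}e^{-n(t-1)}\le1$ times its probability at $t=1$. So we may assume $t\le1$. The event requires a block of consecutive sweeps, among the first $2k$, in which the children outnumber the sweeps by at least $\ell\sqrt k-2$. A Poisson tail bound and a union bound over blocks give probability $O(k^2e^{-c\ell^2})$, as claimed.

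*Collisions.* A *collision* occurs when a new child has weight less than $t$ to a waiting point. Condition on a Poisson forest in $\mathcal A$ that never has more than $\ell\sqrt k$ waiting vertices. By Lemma 5.2 and $f\le\frac12$, the $Q$-probability of a collision up to the end or abort of the exploration is at most

$$2k\cdot\ell\sqrt k\cdot\frac{2L}{N}=O(1/\ell).$$

Therefore $Q(F\in\mathcal A,\text{ no collision})\ge(1-O(1/\ell))p-O(N^{-10})$. By (10), the same holds under $P$.

On $\mathcal G$, an undiscovered point is never adjacent in $G_t$ to a point whose sweep has finished. The pinned roots are not adjacent, since their weight is exactly $t$. So on $\mathcal G$ a completed exploration without collisions is exact. Subtracting $\Pr(\mathcal G^c)$ proves the lower bound. ∎

**Theorem 5.4.** *Under the assumptions of Theorem 5.1, uniformly in $j\ge1$,*

$$\mathbb EN_j=(1+O(1/\ell))\rho_jN+O(L^5).$$

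*With probability $1-O(1/\ell)$, some group has order at least $\log_8N-O(\ln L)$.*

*Proof.* Call a group *small* if it has at most $k$ points. Lemma 5.3 says nothing about the order of a large group or of a group with a cycle. We use the disjointness of births to show that such groups contribute little.

*Three Kinds of Pairs.* Among the pairs $uv$ with weight $t\in(0,T)$:

- let $I_j$ count those for which $K_t(u)$ and $K_t(v)$ are distinct small trees of order $j-1$;
- let $M$ count those for which $K_t(u)$ and $K_t(v)$ are distinct and small, but their union is not small;
- let $Z$ count those for which $K_t(u)=K_t(v)$ is small.

Clearly $I_j\le N_j$. Suppose that $\mathcal G$ holds and $G_T$ has no small component. Then every merge involving a small group has weight in $(0,T)$. We claim that

$$N_j\le I_j+M+Z.\tag{11}$$

Consider a birth of order $j$ that is not counted by $I_j$. If one of its children is not small, that child contains a minimal group that is not small. The edge that formed this group is counted by $M$. Otherwise one child is small and contains a cycle. The heaviest edge of that cycle is counted by $Z$. Births of order $j$ are disjoint, so no pair is charged twice. This proves (11).

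By Lemma 5.3 and (9), $G_T$ has a small component with probability $O(Ne^{-T}+N^{-9})=O(N^{-4})$. Since $N_j\le N$, the failure of (11) contributes $o(1)$ to $\mathbb EN_j$.

Each of the three counts has expectation

$$\frac{N-1}{2}\int_0^T\Pr\big(X_1X_2\text{ is counted}\mid w(X_1,X_2)=t\big)\,dt.\tag{12}$$

*Large Groups.* For $n=a+b$, integration and Stirling's formula give

$$\int_0^\infty\beta_a\beta_b\,dt=\frac{a^{a-1}b^{b-1}}{a!\,b!}\cdot\frac{(n-2)!}{n^{n-1}}=O\big((ab)^{-3/2}n^{-1/2}\big).$$

If $b\le a\le k<a+b$, then $a>k/2$, and each $b$ allows at most $b$ values of $a$. By (12) and Lemma 5.3 in the pinned mode,

$$\mathbb EM\le CNk^{-2}\sum_{b\le k}b^{-1/2}+o(1)=O(Nk^{-3/2}).$$

*Cycles.* Condition on $w(X_1,X_2)=t$. Let $K'$ be the component of $X_1$ in $G_t$ after $X_2$ is deleted. If the pair is counted by $Z$, then $K'$ is small and $X_2$ is adjacent to a point of $K'\setminus\{X_1\}$.

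Given the other points, $X_2$ is uniform on a shell around $X_1$. If none of those points is close to $X_1$, Lemma 5.2 bounds the probability of this adjacency by $|K'|L/N$. Apply Lemma 5.3 in the free mode to the other $N-1$ points. Since $\int_0^\infty\beta_a\,dt=a^{-2}$, we get

$$\mathbb EZ\le L\sum_{a\le k}a\int_0^\infty\beta_a\,dt+o(1)=O(L\ell).$$

*Main Term.* Let $\tilde m(t)$ be the probability that $\tau_t$ has order $j-1$ and at most $k$ vertices. By (12) and both bounds of Lemma 5.3,

$$\mathbb EI_j=(1+O(1/\ell))\,\frac N2\int_0^T\tilde m(t)^2\,dt+o(1).$$

We have $0\le m_{j-1}^2-\tilde m^2\le2m_{j-1}\sum_{a>k}\beta_a$. By Theorem 4.1, the integral of the right side is $O(2^{-j}/k)$. By (9), $\int_T^\infty m_{j-1}^2\,dt=O(N^{-10})$. Considering the cases $4^j\le k/\ell$ and $4^j>k/\ell$ gives

$$2^{-j}/k\le8^{-j}/\ell+\ell^{1/2}k^{-3/2}.$$

Now $8^{-j}=O(\rho_j)$ by Theorem 4.1, and

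$$N\ell^{1/2}k^{-3/2}=O(L^{3/2}\ell^5)=O(L^5).$$

Together with the bounds on $\mathbb EM$ and $\mathbb EZ$, this proves the formula for $\mathbb EN_j$.

*A Group of High Order.* Let $j$ be the largest integer with $4^j\le k/\ell^2$. Then $j=\log_8N-O(\ln L)$. Put $t=1-2^{-j}$ and $r=\lceil2^j\ell\rceil$.

The expected total size of $r$ copies of $\tau_t$ is $r2^j\le2k/\ell$. So their total size exceeds $2k$ with probability at most $1/\ell$. By Theorem 4.1, each copy has order greater than $j$ with probability at least $c2^{-j}$. So the probability that none does is at most $e^{-c\ell}$.

Apply the lower bound of Lemma 5.3 in the free mode. With probability $1-O(1/\ell)$, some component of $G_t$ is a tree of order greater than $j$. ∎

## 6. INDEPENDENT WEIGHTS

The constants in Theorem 5.1 do not depend on $d$, so we may let $d$ tend to infinity first.

**Corollary 6.1.** *Give the edges of the complete graph on $N$ vertices i.i.d. weights from a continuous distribution. Then, uniformly in $j\ge1$,*

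$$\mathbb EN_j=\big(1+O(1/\ln N)\big)\rho_jN+O\big((\ln N)^C\big),$$

*and $H=\log_8N+O(\ln\ln N)$ with probability $1-O(1/\ln N)$.*

*Proof.* Fix $N$ and write each $X_a$ as a normalized Gaussian vector. By the central limit theorem and the law of large numbers, the variables $\sqrt d\,\langle X_a,X_b\rangle$ for $a<b$ converge jointly to independent standard normals as $d\to\infty$. So the ranking of the distances converges in law to a uniform ranking, which is also the ranking of i.i.d. continuous weights. Both $H$ and $N_j$ depend only on the ranking, and $\Delta\to\ln\ln N$. ∎

In this model, the next two groups to merge are chosen with probability proportional to the product of their sizes. The dendrogram is therefore the merger tree of the multiplicative coalescent started from $N$ unit masses. Its expected branch densities $\mathbb EN_j/N$ converge to $\rho_j$, and Theorem 4.1 is a strong Horton law for them with ratio 8.

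## 7. CONCLUSION

The levels of the Borůvka clustering are determined by the Horton–Strahler orders of the single-linkage dendrogram. For uniform points on a sphere with $d/\log N\to\infty$, this gives $(1+o(1))\log_8N$ levels with probability tending to one. In the large-$N$ limit, the first step divides the expected number of components by 4, and later steps divide it by a factor that tends to 8. We have not shown that the $\ln\ln N$ term in the error is necessary, and the ratio in each fixed dimension $d\ge2$ remains to be determined.
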